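\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cx}{\mathbb{C}}
\newcommand{\intg}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}_0}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\propG}{Property~$(\mathcal{G})$}
\newcommand{\PSL}{\mathrm{PSL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\re}{Re}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem*{thmintro}{Theorem}
\theoremstyle{definition}
\newtheorem{Def}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{rems}[lemma]{Remarks}

\title[Quadratic equivariants and stable branching]{Quadratic equivariants, branches of sinks, and sharp conditions for instability in equivariant bifurcation}
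\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Arjevani \& Field showed that generic steady-state bifurcation on an absolutely irreducible representation of a finite group with quadratic equivariants produces only saddles, provided that all quadratic equivariants are gradient or, more generally, that a spectral hypothesis holds. They left open whether the hypothesis can fail. We remove it in all dimensions up to nine, with exactly one exception: an eight-dimensional representation of a group of order $144$, on which an open set of families has a branch of sinks. In every dimension we show that only saddles bifurcate if the quadratic term makes an angle less than $\arccos(1/\sqrt3)$ with the space of gradient fields. This needs no genericity, and the angle is best possible even for generic families. We also determine exactly which quadratic terms exclude sinks for all choices of the higher order terms.
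\end{abstract}

\maketitle

\section{Introduction}
Quadratic equivariants are usually taken to rule out stable branching in generic steady-state bifurcation with symmetry. We show that this rule has exceptions, and we prove it under two new conditions, each of which is sharp. The introduction first recalls what is known and then describes the results.

\subsection{Motivation and background}
Let the finite group $G$ act absolutely irreducibly on $V=\real^n$, and consider an equivariant family
\[
x'=\lambda x+Q(x)+\text{higher order terms},
\]
where $Q\neq0$ is homogeneous quadratic. Ihrig \& Golubitsky~\cite[\S4]{IG} observed that $DQ_x$ has trace zero. They deduced that an axial branch with direction $u$ is unstable if $Q(u)\ne0$, and treated the case $Q(u)=0$ under the assumption that $DQ_u$ has an eigenvalue off the imaginary axis. Chossat, Lauterbach \& Melbourne~\cite[Thm.~4.2]{CLM} extended the instability result to non-axial branches.

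The most general result we know is the main theorem of Arjevani \& Field~\cite[\S3.3]{AF}. They say that $(V,G)$ has \emph{\propG} if, for generic $Q$, the eigenvalue assumption holds at every non-zero zero of $Q$. They prove that every non-trivial branch of a stable family then consists of hyperbolic saddles. (Here ``stable family'' refers to persistence of the branching pattern. Stable families are generic.) \propG{} holds if all quadratic equivariants are gradient, and it is verified in~\cite{AF} for a four-dimensional representation with non-gradient quadratic equivariants. Whether it can fail is posed as an open question in~\cite[\S3.2]{AF}. We know of no later work on this question.

\subsection{Outline of paper and main results}
Let $\theta(Q)\in[0,\pi/2]$ be the angle between $Q$ and the space of quadratic gradient fields, measured in the Euclidean norm on coefficient tensors. Set
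\[
\theta_\star=\arccos(1/\sqrt3)\approx54.7^\circ .
\]
For stable families our results read as follows.

\begin{thmintro}
Let $(V,G)$ be an absolutely irreducible representation of a finite group, with non-zero quadratic equivariants, and let $f$ be a stable family with quadratic term $Q$. Every non-trivial branch of $f$ consists of hyperbolic saddles if either
\begin{enumerate}
\item[(a)] $Q\neq0$ and $\theta(Q)\le\theta_\star$, or
\item[(b)] $\dim V\le9$ and $(V,G)$ is not the representation $(V_8,G_{144})$ of Section~\ref{sec:8}.
\end{enumerate}
The assertion becomes false if $\theta_\star$ is increased, if $(V_8,G_{144})$ is allowed, or if $9$ is replaced by $10$.
\end{thmintro}

The gradient theorem of~\cite{AF} is the case where $\theta$ vanishes on all quadratic equivariants. Part (a) concerns only the quadratic term of the given family, and it applies on representations where \propG{} fails. In the exceptional case, an explicit family with a branch of sinks is
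\begin{equation}\label{eq:explicit}
z_j'=(\lambda+|z_j|^2-2\|z\|^2)z_j+z_{j+2}z_{j+5}-z_{j+6}z_{j+7}+\bar z_j^{\,5},
\end{equation}
where $j\in\intg_8$, $z_{j+4}=\bar z_j$ and $\|z\|^2=\sum_{j=0}^3|z_j|^2$. The branch persists under all small equivariant perturbations.

Section~\ref{sec:gen} fixes the setting. Section~\ref{sec:quad} contains the full statements (Theorems~\ref{thm:main} and~\ref{thm:sharp}), the proof of (a), and the characterization of the quadratic terms that force instability. The branches of sinks are constructed in Section~\ref{sec:sinks}. Part (b) is proved in Section~\ref{sec:low}, using Clifford theory and the published list of low-dimensional representations of simple groups.

\section{Generic equivariant bifurcation}\label{sec:gen}

\subsection{Preliminaries and notation}
Throughout, $V$ is a Euclidean space of dimension $n$, with unit sphere $S(V)$ and complexification $V_\cx$. The group $G\subset\mathrm O(V)$ is finite, non-trivial and absolutely irreducible. Two representations are regarded as the same if their images are orthogonally conjugate. There is no non-zero invariant linear form on $V$, and every invariant quadratic form is a multiple of $\|x\|^2$.

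Let $\cE$ be the space of homogeneous quadratic equivariant maps $V\to V$. We always assume $\cE\ne0$, so that $n\ge2$. Write $\imath=\sqrt{-1}$ and $\omega=e^{2\pi\imath/3}$.

\subsection{Families and branches of solutions}
We follow~\cite[\S2]{AF} and~\cite{Field07}. Let $\cV$ be the space of smooth equivariant families
\[
f(x,\lambda)=f_\lambda(x)=\lambda x+F(x,\lambda),\qquad D_xF(0,\lambda)=0 .
\]
The derivative of $f_\lambda$ at $x$ is $Df_{\lambda,x}$. The Taylor polynomial of degree $d$ of $f_0$ at $0$ is $J^d(f)$, so $J^2(f)\in\cE$.

A \emph{branch} is a $C^1$-embedded arc $(x(s),\lambda(s))$, $s\ge0$, of zeros of $f$ starting at $(0,0)$. It is \emph{non-trivial} if $x(s)\neq0$, and \emph{forward} if $\lambda(s)>0$, for small $s>0$. The \emph{index} of a branch of hyperbolic zeros is the number of eigenvalues with negative real part. \emph{Sinks} have index $n$ and \emph{saddles} have index in $[1,n-1]$.

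\subsection{Stable families}
We need two facts about the stable families of~\cite[\S2.5]{AF}. The first follows directly from the definition, and the second is Field's stability theorem~\cite{Field89} (see~\cite[\S2.6]{AF}).
\begin{enumerate}
\item[(S1)] A stable family $f$ has finitely many branches, all hyperbolic. For all sufficiently small $P\in\cE$ there is an index preserving bijection between the non-trivial branches of $f$ and those of $f+P$.
\item[(S2)] There are an integer $\delta$ and an open dense set of $\delta$-jets such that every $f\in\cV$ with $J^\delta(f)$ in this set is stable.
\end{enumerate}
By (S2), every non-empty open set of jets, of any fixed order, contains the jet of a stable family.

\section{Quadratic equivariants}\label{sec:quad}

\subsection{\propG{} and the gradient angle}
For $Q\in\cE$ put $\bZ(Q)=\{u\in S(V)\mid Q(u)=0\}$.

\begin{Def}[{\cite[\S3.2]{AF}}]
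Let $\cQ$ be the set of $Q\in\cE$ such that $DQ_u$ has an eigenvalue with non-zero real part for every $u\in\bZ(Q)$. The representation has \emph{\propG} if $\cQ$ is open and dense in $\cE$.
\end{Def}

Since $S(V)$ is compact, $\cQ$ is always open. Only density is at issue.

In orthonormal coordinates, write a quadratic map as $Q_i(x)=\sum_{j,k}b_{ijk}x_jx_k$ with $b_{ijk}=b_{ikj}$, and put $\|Q\|^2=\sum b_{ijk}^2$. The map is gradient if and only if $(b_{ijk})$ is totally symmetric. The orthogonal projection of $Q$ on the gradient fields is
\[
Q^\nabla=\tfrac13\grad\langle Q(x),x\rangle,
\]
with coefficients $\frac13(b_{ijk}+b_{jki}+b_{kij})$. It lies in $\cE$ if $Q$ does.

\begin{Def}
The \emph{gradient angle} of $Q\neq0$ is
\[
\theta(Q)=\arccos\big(\|Q^\nabla\|/\|Q\|\big).
\]
\end{Def}

\subsection{Statement of the main theorem}

\begin{thm}\label{thm:main}
Let $(V,G)$ be as in Section~\ref{sec:gen} and let $Q\in\cE$.
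\begin{enumerate}
\item If $Q\in\cQ$, there is $c>0$ with the following property. For every $f\in\cV$ with $J^2(f)=Q$, and every zero $(x,\lambda)$ of $f$ with $x\ne0$ that is sufficiently close to $(0,0)$, the map $Df_{\lambda,x}$ has an eigenvalue with real part greater than $c\|x\|$ and an eigenvalue with real part less than $-c\|x\|$.
\item If $Q\notin\cQ$, some polynomial family $f\in\cV$ with $J^2(f)=Q$ has a non-trivial forward branch of sinks.
\item If $f$ is stable and $J^2(f)$ lies in the closure $\overline{\cQ}$, every non-trivial branch of $f$ has index in $[1,n-1]$.
\item Let $Q\ne0$. If $\theta(Q)<\theta_\star$ then $Q\in\cQ$, and if $\theta(Q)=\theta_\star$ then $Q\in\overline{\cQ}$.
\item If $n\le9$, then $\overline{\cQ}=\cE$ unless $(V,G)=(V_8,G_{144})$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:sharp}
On $(V_8,G_{144})$, and on certain representations $V_{10}$ and $V_{20}$ of dimensions $10$ and $20$, we have $\cE\neq0$ and there are stable families with a non-trivial forward branch of sinks. On $V_{20}$ there are such families with $\theta(J^2(f))$ arbitrarily close to $\theta_\star$.
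\end{thm}

\begin{rems}
(1) The main theorem of~\cite{AF} is statement (3) in the case $\overline{\cQ}=\cE$. In particular, the three representations of Theorem~\ref{thm:sharp} do not have \propG.

(2) The proof of (1) is the trace argument of~\cite{IG,CLM,AF}, with compactness replacing the parametrization of branches. The main new content lies in (2), (4), (5) and Theorem~\ref{thm:sharp}.

(3) The proofs of (1) and (4) apply unchanged to compact Lie groups and to $C^2$ families.

(4) Replacing $f(x,\lambda)$ by $-f(x,-\lambda)$ turns branches of sinks into branches of sources.
\end{rems}

\subsection{Two trace identities}
The first identity below is~\cite[Lemma~4.4]{IG}.

\begin{lemma}\label{lem:trace}
For $0\ne Q\in\cE$ and $x\in V$,
\[
\tr DQ_x=0,\qquad
\tr\big((DQ_x)^2\big)=\frac2n\big(3\cos^2\theta(Q)-1\big)\|Q\|^2\|x\|^2 .
\]
\end{lemma}

\begin{proof}
Since $DQ_{gx}=g\,DQ_x\,g^{-1}$, both traces are invariant functions of $x$. The first is linear, so it vanishes. The second is quadratic, so it equals $\kappa\|x\|^2$ for some $\kappa$. At the basis vector $e_k$ the matrix of $DQ$ is $(2b_{ijk})_{i,j}$. Summing over $k$ gives $n\kappa=4\sum b_{ijk}b_{jik}$. On the other hand,
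\[
\|Q^\nabla\|^2=\langle Q^\nabla,Q\rangle=\tfrac13\Big(\|Q\|^2+2\sum b_{ijk}b_{jik}\Big).
\]
Hence $n\kappa=2(3\|Q^\nabla\|^2-\|Q\|^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: instability}

\begin{proof}[Proof of (1)]
The set $K=\{(u,\mu)\in S(V)\times\real\mid\mu u+Q(u)=0\}$ is compact. We claim that for $(u,\mu)\in K$ the map $\mu I+DQ_u$ has eigenvalues with real parts of both signs. Its trace is $n\mu$. Since $DQ_u(u)=2Q(u)$, it has the eigenvalue $-\mu$. This proves the claim if $\mu\ne0$. If $\mu=0$, the trace is zero and some eigenvalue has non-zero real part, because $Q\in\cQ$. So the claim holds in this case too.

By compactness there is $c>0$ such that, at every point of $K$, one of these real parts exceeds $2c$ and another is less than $-2c$.

As $(x,\lambda)\to(0,0)$ we have
\[
f(x,\lambda)=\lambda x+Q(x)+o(\|x\|^2),\qquad
Df_{\lambda,x}=\lambda I+DQ_x+o(\|x\|).
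\]
Suppose the conclusion fails along a sequence of zeros $(x_j,\lambda_j)\to(0,0)$ with $x_j\ne0$. We may assume $x_j/\|x_j\|\to u$. Dividing $f(x_j,\lambda_j)=0$ by $\|x_j\|^2$ shows that $\lambda_j/\|x_j\|$ converges to some $\mu$ with $(u,\mu)\in K$. Then $Df_{\lambda_j,x_j}/\|x_j\|\to\mu I+DQ_u$, which contradicts the choice of $c$.
\end{proof}

\begin{proof}[Proof of (3)]
Choose $P\in\cE$, small enough for (S1), with $J^2(f)+P\in\cQ$. By (1), the non-trivial branches of $f+P$ have index in $[1,n-1]$. By (S1), so do those of $f$.
\end{proof}

\begin{proof}[Proof of (4)]
If all eigenvalues of $DQ_u$ lie on the imaginary axis, then $\tr((DQ_u)^2)\le0$. If $\theta(Q)<\theta_\star$, Lemma~\ref{lem:trace} excludes this for every $u\in S(V)$. If $\theta(Q)=\theta_\star$, then $\theta(Q+\varepsilon Q^\nabla)<\theta_\star$ for all $\varepsilon>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: stabilization by higher order terms}

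\begin{lemma}\label{lem:interp}
For every $u\in S(V)$ there are $N\ge1$ and a homogeneous polynomial equivariant $H$ of degree $2N+1$ with $H(u)=-u$ and $DH_u=-(2N+1)I$.
\end{lemma}

\begin{proof}
Let $\real u,\real u_1,\dots,\real u_N$ be the distinct lines in the orbit of $\real u$. Irreducibility gives $N\ge1$. Choose linear forms $\ell_j$ with $\ell_j(u_j)=0$ and $\ell_j(u)=1$. Put $\phi=\prod_j\ell_j^2$ and
\[
H_0(x)=\phi(x)\big[D\phi_u(x)\,u-(2N+1)x\big].
\]
Since $\phi(u)=1$ and $D\phi_u(u)=2N$, we have $H_0(\pm u)=\mp u$, and the derivative of $H_0$ at $\pm u$ is $-(2N+1)I$. Both $H_0$ and its derivative vanish on the lines $\real u_j$. If $k$ is the order of the stabilizer of $\real u$, then $H(x)=k^{-1}\sum_{g\in G}g^{-1}H_0(gx)$ has the required properties.
\end{proof}

\begin{proof}[Proof of (2)]
Choose $u\in\bZ(Q)$ such that the spectrum of $L=DQ_u$ lies on the imaginary axis. With $H$ as in Lemma~\ref{lem:interp}, put
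\[
f(x,\lambda)=\lambda x+Q(x)+DQ_x(Q(x))+H(x).
\]
(The cubic term has the form of the leading error of the implicit Euler method, which is well known to damp rotations.) The family is equivariant and vanishes at $(x,\lambda)=(su,s^{2N})$. Since $Q(su)=0$, the derivative there is
\[
sL+s^2L^2-2Ns^{2N}I .
\]
Its eigenvalues are $\imath s\nu-s^2\nu^2-2Ns^{2N}$, where $\imath\nu$ runs over the spectrum of $L$. They have negative real part for $s>0$.
\end{proof}

The family just constructed need not be stable, since a change in its low order terms may destroy the sinks. Theorem~\ref{thm:sharp} requires a separate argument.

\section{Stable families with branches of sinks}\label{sec:sinks}

\subsection{A criterion for persistent sinks}
Let $\mathbf D_6$ be the group of order $12$ acting on $\cx$ that is generated by $z\mapsto e^{\pi\imath/3}z$ and $z\mapsto\bar z$.

\begin{lemma}\label{lem:robust}
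Suppose $V$ is an orthogonal sum of planes permuted by $G$. Suppose one of them, $P$, is the fixed point space of a subgroup, and that the stabilizer of $P$ acts on it as $\mathbf D_6$. Let $u\in P$ be a unit vector on an axis of reflection, and let $\hat Q\in\cE$. Assume that for all $Q\in\cE$ near $\hat Q$ there is an inner product $\langle\,,\rangle_Q$ on $P^\perp$, continuous in $Q$, for which $DQ_u|P^\perp$ is skew.

Then there is an open set of $5$-jets, containing a jet with quadratic part $\hat Q$, such that every $f\in\cV$ with $J^5(f)$ in this set has a forward branch of sinks along $\real u$.
\end{lemma}

\begin{proof}
Identify $P$ with $\cx$ so that $u=1$. Every $f\in\cV$ preserves $P$. By the standard description of $\mathbf D_6$-equivariants~\cite[Chaps.~XII, XIII]{GSS},
\[
f|P=p\,z+q\,\bar z^5,
\]
where $p,q$ are smooth real functions of $(|z|^2,\re z^6,\lambda)$ and $p(0,0,\lambda)=\lambda$. Let $-a$ and $b$ be the coefficients of $|z|^2z$ and $\bar z^5$ in $J^5(f)|P$, and suppose $a,b>0$. The implicit function theorem, applied to $p+qs^4=0$, gives a branch
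\[
x=su,\qquad\lambda=as^2+O(s^4).
\]
Its eigenvalues in $P$ are $-2as^2+O(s^4)$ and $p-5qs^4=-6bs^4+O(s^6)$. Both are negative for small $s>0$.

Along the branch, $Df$ commutes with the subgroup whose fixed point space is $P$, and so it preserves $P^\perp$. If $Q$ and $T$ are the quadratic and cubic parts of $f_0$, then
\[
Df_{\lambda,su}|P^\perp=s\,DQ_u+s^2M+O(s^3),\qquad M=aI+DT_u|P^\perp .
\]
Therefore
\[
\langle Df_{\lambda,su}w,w\rangle_Q=s^2\langle Mw,w\rangle_Q+O(s^3)\|w\|^2,\qquad w\in P^\perp .
\]
If $Q$ is near $\hat Q$ and $M$ is near $-I$, this form is negative definite for small $s>0$, and the branch consists of sinks.

All these conditions are open conditions on $J^5(f)$. It remains to find one jet $\hat Q+T+R$ that satisfies them. Write $x_1,x_2,\dots$ for the components of $x$ in the given planes, and put
\[
T(x)_j=(\|x_j\|^2-2\|x\|^2)x_j,\qquad R=\grad\sum_{g\in G}\langle gu,x\rangle^6 .
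\]
Then $a=1$ and $M=-I$. On $P$ the potential of $R$ is a positive multiple of
\[
\sum_{k=0}^5\big(\re(e^{k\pi\imath/3}z)\big)^6=\tfrac3{16}\big(10|z|^6+\re z^6\big),
\]
so $b>0$. Any other quintic equivariant with $b>0$ would serve as well.
\end{proof}

\subsection{The representation $(V_8,G_{144})$}\label{sec:8}
Let $\zeta\in\FF_9$ satisfy $\zeta^2=\zeta+1$. It generates $\FF_9^\times$, and $\zeta^4=-1$. Let $\mathrm{Tr}:\FF_9\to\FF_3$ be the trace. Put
\[
V_8=\{(z_j)_{j\in\intg_8}\in\cx^8\mid z_{j+4}=\bar z_j\},
\]
and let $G_{144}$ be generated by the maps
\[
(t_yz)_j=\omega^{\mathrm{Tr}(y\zeta^j)}z_j\quad(y\in\FF_9),\qquad
(\rho z)_j=z_{j+1},\qquad(\sigma z)_j=-z_{3j}.
\]
The $t_y$ form a normal subgroup of order $9$, and $\rho,\sigma$ generate a semidihedral group of order $16$. The coordinates $z_j$ carry distinct characters of the normal subgroup and are permuted transitively. So the representation is absolutely irreducible.

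We compute $\cE$. The monomial $z_kz_l$ can occur in $Q_j$ only if $\zeta^k+\zeta^l=\zeta^j$. The solutions of $\zeta^k+\zeta^l=1$ are $\{k,l\}=\{4,4\},\{1,3\},\{2,5\},\{6,7\}$. Equivariance under $\rho$ now gives
\[
Q_j=\alpha z_{j+4}^2+\beta z_{j+1}z_{j+3}+\gamma z_{j+2}z_{j+5}+\delta z_{j+6}z_{j+7},
\]
and the coefficients are real because $Q_{j+4}=\overline{Q_j}$. Equivariance under $\sigma$ holds if and only if $\alpha=\beta=0$ and $\delta=-\gamma$. Thus $\cE$ is the line spanned by
\[
\hat Q_j=z_{j+2}z_{j+5}-z_{j+6}z_{j+7}.
\]

The group permutes the four planes with coordinates $z_0,\dots,z_3$. The $z_0$-plane $P$ is the fixed point space of $\{t_y\mid\mathrm{Tr}\,y=0\}$. Its stabilizer is generated by the $t_y$, $\rho^4$ and $\sigma$, which act on $z_0$ by powers of $\omega$, by conjugation and by $-1$. This is the action of $\mathbf D_6$.

Let $u\in P$ be the point $z_0=1$. In the complex coordinates $(w_1,w_7,w_2)$ on $P^\perp$,
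\[
D\hat Q_u(w_1,w_7,w_2)=(-w_7,\;w_1,\;w_7-w_1).
\]
This map, and every real multiple of it, is skew for the positive definite form
\[
|w_1|^2+|w_7|^2+|w_1+w_7+w_2|^2 .
\]
Lemma~\ref{lem:robust} and (S2) give stable families with a forward branch of sinks. The choice $R_j=\bar z_j^{\,5}$ gives the family~\eqref{eq:explicit}.

\begin{rem}
The quadratic equivariants of $G_{144}\wr S_k$ on $V_8^k$ are the multiples of $(\hat Q,\dots,\hat Q)$, and Lemma~\ref{lem:robust} applies in the same way. So there are examples in every dimension divisible by $8$.
\end{rem}

\subsection{The representation $V_{10}$}
Let $V_{10}$ be the space of real skew matrices $(x_{ij})_{i,j\in\FF_5}$, with one orthonormal coordinate for each pair $\{i,j\}$. Let $G$ be generated by the sign changes $x_{ij}\mapsto\epsilon_i\epsilon_jx_{ij}$, $\epsilon\in\{\pm1\}^5$, and by the affine group of $\FF_5$ acting on indices. The ten coordinates carry distinct characters of the group of sign changes and are permuted transitively up to sign. So the representation is absolutely irreducible.

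Because of the sign changes, a quadratic equivariant is a sum over triangles $\{i,j,k\}$ of vector fields $(\alpha zw,\beta yw,\gamma yz)$ in the three coordinates $(y,z,w)$ of the triangle. The affine group is transitive on the ten triangles. The stabilizer of $\{0,1,-1\}$ is generated by $i\mapsto-i$, which sends $(y,z,w)=(x_{0,1},x_{0,-1},x_{1,-1})$ to $(z,y,-w)$. Hence $\dim\cE=1$, and each triangle contributes
\begin{equation}\label{eq:triangle}
\alpha\,(zw,\,-yw,\,0).
\end{equation}

Fix $0\ne\hat Q\in\cE$ and put $T_{ij}=(x_{ij}^2-2\|x\|^2)x_{ij}$. Let $f\in\cV$ have $J^4(f)$ close to $\hat Q+T$, and let $u$ be the basis vector of the pair $\{i,j\}$. The isotypic components of the subgroup $\{\epsilon_i=\epsilon_j\}$ are its fixed point space $\real u$, three other lines, and one plane for each triangle containing $\{i,j\}$. The map $Df_{\lambda,su}$ preserves these components. A sign change with $\epsilon_i=-\epsilon_j$ shows that the diagonal entries of $Df_{\lambda,su}$ are even in $s$, and that the off-diagonal entries in the three planes are odd in $s$.

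There is a branch $x=su$, $\lambda=as^2+O(s^4)$, with $a$ near $1$ and radial eigenvalue $-2as^2+O(s^4)$. Along it, each of the other diagonal entries is $-hs^2+O(s^4)$ with some $h$ near $1$.

Consider one of the three planes. If $u$ plays the role of $w$ in~\eqref{eq:triangle}, the product of the off-diagonal entries is $-\alpha^2s^2+O(s^4)$. Otherwise, by~\eqref{eq:triangle}, one off-diagonal entry has no term linear in $s$, for any $\lambda$. Its $s^3$ term along the branch comes from the quartic part of $f_0$, which is small. The product is then $\eta s^4+O(s^6)$ with $\eta$ small. In both cases the block has negative trace and positive determinant for small $s>0$. So the branch consists of sinks, and by (S2) we may choose $f$ stable.

\subsection{The representation $V_{20}$ and the angle $\theta_\star$}
Let $V_{20}$ be the real vector space of complex arrays $(z_{ijk})$, indexed by ordered triples of distinct elements of $\{1,\dots,5\}$, such that
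\[
z_{jik}=\bar z_{ijk},\qquad z_{ijl}=\omega z_{ijk}\ \text{ if $(i,j,k,l,m)$ is an even permutation.}
\]
These relations are consistent, and $V_{20}$ is the orthogonal sum of ten planes $P_{ij}=P_{ji}$. Each $z_{ijk}$ is an isometric coordinate on $P_{ij}$.

Let $G$ be generated by the alternating group $A_5$, acting on indices, and the sign changes $z_{ijk}\mapsto\epsilon_i\epsilon_jz_{ijk}$. The planes are the isotypic components for the sign changes, they are permuted transitively, and the stabilizer of each acts on it as $\mathbf D_6$. So the representation is absolutely irreducible. The plane $P=P_{12}$ is the fixed point space of $\{\epsilon_1=\epsilon_2\}$.

Because of the sign changes, the $P_{ij}$-component of a quadratic equivariant is a sum over $k$ of bilinear maps $P_{jk}\times P_{ki}\to P_{ij}$. The group $A_5$ acts simply transitively on ordered triples. So these maps all have the form
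\[
(z_{jki},z_{kij})\longmapsto z_{ijk}=B(z_{jki},z_{kij})
\]
for one real bilinear map $B:\cx\times\cx\to\cx$. The triples $(i,j,k)$ and $(j,i,k)$ must define the same map. This is the condition $B(\bar z,\bar y)=\overline{B(y,z)}$, and there is no other constraint. Writing $y=y_1+\imath y_2$ and $z=z_1+\imath z_2$, we find that $\cE$ is parametrized by $(p,q,r,t)\in\real^4$, where
\[
B(y,z)=p\,y_1z_1+q\,y_2z_2+r(y_1z_2-y_2z_1)+\imath\,t(y_1z_2+y_2z_1).
\]

Let $u\in P$ be the point $z_{123}=\imath$, which lies on an axis of reflection. The map $DQ_u$ vanishes on $P_{34}\oplus P_{35}\oplus P_{45}$. For $k=3,4,5$, let $v=v_1+\imath v_2$ be the value of $z_{12k}$ at $u$. Then $DQ_u$ acts on $P_{2k}\oplus P_{k1}$, in the coordinates $(y,z)=(z_{2k1},z_{k12})$, by
\[
(y,z)\longmapsto\big(B(z,v),B(v,y)\big)=(M_+z,M_-y),
\]
where
\[
M_\pm=\begin{pmatrix}pv_1\pm rv_2&qv_2\mp rv_1\\ tv_2&tv_1\end{pmatrix}.
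\]
The eigenvalues of this block are the square roots of those of $M_+M_-$. The trace $\tau$ and determinant $\Delta$ of $M_+M_-$ are
\[
\tau=(p^2+t^2)v_1^2+(2qt-r^2)v_2^2,\qquad
\Delta=t^2\big[(pv_1^2-qv_2^2)^2-4r^2v_1^2v_2^2\big].
\]
Let $Q^\varepsilon$ be given by $(p,q,r,t)=(-\varepsilon,-1,\varepsilon,\varepsilon)$. We obtain
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c|c}
k&(v_1^2,v_2^2)&\tau&\Delta&\tau^2-4\Delta\\ \hline
3&(0,1)&-\varepsilon(2+\varepsilon)&\varepsilon^2&\varepsilon^3(4+\varepsilon)\\
4,5&(\frac34,\frac14)&-\frac\varepsilon4(2-5\varepsilon)&\frac{\varepsilon^2}{16}(1-6\varepsilon-3\varepsilon^2)&\frac{\varepsilon^3}{16}(4+37\varepsilon)
\end{array}
\]

Fix $0<\varepsilon\le1/7$. Then $\tau<0$, $\Delta>0$ and $\tau^2>4\Delta$ for each $k$, and these inequalities persist for $Q$ near $Q^\varepsilon$. So $M_+M_-$ has two distinct negative eigenvalues, and each block has four distinct non-zero imaginary eigenvalues. In each block choose eigenvectors, continuous in $Q$, for the two eigenvalues in the upper half plane, and declare their real and imaginary parts orthonormal. Together with the given inner product on $P_{34}\oplus P_{35}\oplus P_{45}$, this defines the inner product required by Lemma~\ref{lem:robust}. Hence there are stable families with a forward branch of sinks whose quadratic part is arbitrarily close to $Q^\varepsilon$.

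Finally, summing over the blocks gives $\tr((DQ^\varepsilon_u)^2)=3\varepsilon^2-6\varepsilon$, and $Q^\varepsilon\to Q^0\ne0$ as $\varepsilon\to0$. By Lemma~\ref{lem:trace}, $\theta(Q^\varepsilon)\to\theta_\star$. This completes the proof of Theorem~\ref{thm:sharp}.\qed

\begin{rem}
Since $\theta(Q^0)=\theta_\star<\pi/2$, the cubic invariant $\langle Q^0(x),x\rangle$ is non-zero. So the existence of a cubic invariant does not exclude generic stable branching in non-gradient families.
\end{rem}

\section{Representations of dimension at most nine}\label{sec:low}
In this section $n\le9$, and we prove Theorem~\ref{thm:main}(5). For Clifford's theorem see~\cite[Chap.~6]{Isaacs}.

\subsection{Invariant trilinear forms}
Call a trilinear form $T$ \emph{cyclic} if $T(x,y,z)=T(z,x,y)$. Call a complex representation \emph{cyclic} if all its invariant trilinear forms are cyclic. If the restriction to a subgroup is cyclic, so is the representation.

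The group $S_3$ acts on the space $\cT$ of invariant trilinear forms by permuting arguments. The representation is cyclic exactly when the two-dimensional irreducible representation of $S_3$ does not occur in $\cT$. In particular, it is enough that the cyclic forms have codimension at most one in $\cT$. This notion is familiar from the theory of $3j$ symbols, where such representations are called simple phase (cf.~\cite{Derome}).

\begin{lemma}\label{lem:tests}
\propG{} holds in each of the following cases.
\begin{enumerate}
\item $V_\cx$ is cyclic.
\item Some equivariant homogeneous quadratic map $V_\cx\to V_\cx$ vanishes only at $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (1), the tensor $(b_{ijk})$ of any $Q\in\cE$ is cyclic and symmetric in $j,k$, and hence totally symmetric. So $\theta(Q)=0$ for $Q\neq0$, and Theorem~\ref{thm:main}(4) applies.

In case (2), the resultant of the $n$ components is a non-zero polynomial on $\cE\otimes\cx$. It is therefore non-zero on a dense subset of $\cE$, and there $\bZ(Q)=\emptyset$.
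\end{proof}

\subsection{Groups with no abelian normal subgroup}
We use the following part of the classification of low-dimensional representations of finite simple groups (Hiss \& Malle~\cite{HM}; the character tables are in~\cite{Atlas}).

\begin{thm}\label{thm:list}
The non-trivial irreducible complex representations of degree at most $4$ of non-abelian finite simple groups are those of $A_5$ (degrees $3,3,4$) and $\PSL_2(7)$ (degrees $3,3$, not self-dual). The non-trivial absolutely irreducible real representations of degree at most $9$ are:
\[
\begin{array}{ll@{\qquad}ll}
A_5:&3,3,4,5&\PSL_2(13):&7,7\\
A_6:&5,5,8,8,9&\PSL_2(17):&9,9\\
A_k\ (7\le k\le10):&k-1&\mathrm{PSU}_3(3):&7\\
\PSL_2(7):&6,7,8&\mathrm{PSU}_4(2):&6\\
\PSL_2(8):&7,7,7,7,8,9,9,9&\mathrm{Sp}_6(2):&7.
\end{array}
\]
\end{thm}

\begin{lemma}\label{lem:simple}
The complexification of each real representation listed in Theorem~\ref{thm:list} is cyclic.
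\end{lemma}

\begin{proof}
If $\chi$ is the character, $\dim\cT$ is the mean value of $\chi^3$.

Suppose first that $\chi=\pi-1$, where $\pi$ is a doubly transitive permutation character. This covers $A_k$ in degree $k-1$ (both representations if $k=6$), the groups $\PSL_2(q)$ in degree $q$ for $q=5,7,8,9$, and $\PSL_2(7)=\mathrm{GL}_3(2)$ in degree $6$. Here $\PSL_2(5)=A_5$ and $\PSL_2(9)=A_6$. In each case the number $o$ of orbits on ordered triples of distinct points is at most $2$. The means of $\pi^3,\pi^2,\pi$ are $4+o,2,1$, so $\dim\cT=o\le2$. The form $\sum x_iy_iz_i$ is non-zero, invariant and cyclic, and so the representation is cyclic.

The next table covers the other characters, up to Galois conjugacy, except those of $\mathrm{PSU}_4(2)$ and $\mathrm{Sp}_6(2)$. It lists the non-zero values of $\chi$ off the identity, with the number of elements taking each value in brackets.
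{\small
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|r|c|l|c}
\text{group}&\text{order}&\chi(1)&\text{other non-zero values}&\dim\cT\\ \hline
A_5&60&3&-1\,[15],\ \frac{1\pm\sqrt5}2\,[12]&1\\
A_6&360&8&-1\,[80],\ \frac{1\pm\sqrt5}2\,[72]&2\\
\PSL_2(7)&168&8&-1\,[56],\ 1\,[48]&3\\
\PSL_2(8)&504&7&-2\,[56],\ -1\,[63],\ 1\,[168]&0\\
\PSL_2(8)&504&7&-1\,[63],\ 1\,[56],\ -2\cos\frac{2\pi j}9\,[56],\ j=1,2,4&1\\
\PSL_2(8)&504&9&1\,[63],\ 2\cos\frac{2\pi j}7\,[72],\ j=1,2,3&1\\
\PSL_2(13)&1092&7&-1\,[273],\ 1\,[182],\ \frac{1\pm\sqrt{13}}2\,[84]&1\\
\PSL_2(17)&2448&9&-1\,[612],\ 1\,[459],\ \frac{1\pm\sqrt{17}}2\,[144]&1\\
\mathrm{PSU}_3(3)&6048&7&-2\,[56],\ -1\,[1953],\ 1\,[672],\ 2\,[504],\ 3\,[126]&1
\end{array}
\]}%
The cases with $\dim\cT\le1$ are cyclic. The two entries of degree $8$ are the conjugation actions on traceless $3\times3$ matrices of the subgroups $3.A_6$ and $\PSL_2(7)$ of $\mathrm{SL}_3(\cx)$. They have the two independent cyclic forms $\tr(XYZ)$ and $\tr(XZY)$, so they are cyclic too.

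The group $\mathrm{Sp}_6(2)$ contains $\mathrm{Sp}_2(8)=\PSL_2(8)$. This subgroup has no non-trivial representation of degree less than $7$, so the restriction to it is in the table.

The group $\mathrm{PSU}_4(2)$ acts as the rotation subgroup of the Weyl group of $E_6$. The root subsystem $3A_2$ gives a subgroup $\intg_3^3$ that rotates three orthogonal planes independently. In an eigenbasis for this subgroup, its invariant trilinear forms are spanned by the cyclic forms $x_jy_jz_j$.
\end{proof}

\begin{prop}\label{prop:noab}
If $G$ has no non-trivial abelian normal subgroup, then $V_\cx$ is cyclic.
\end{prop}

\begin{proof}
The socle $N=N_1\times\dots\times N_k$ of $G$ is a product of non-abelian simple groups and has trivial centralizer. By Clifford's theorem, the irreducible constituents of $V_\cx|N$ are conjugate under $G$. Each is an external tensor product, and they all have the same number $e\ge1$ of non-trivial factors. Each such factor has degree at least $3$.

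If $e\ge2$, then $V_\cx|N$ is the external product of two self-dual representations of degree $3$. Both are representations of $A_5$, so the space of $N$-invariant trilinear forms has dimension $1$.

If $e=1$ and $k\ge2$, then $V=V_1\oplus\dots\oplus V_k$, where $N_j$ has no non-zero fixed vector in $V_j$ and acts trivially on the other summands. The summands are permuted transitively, so they have dimension at most $4$. Thus each $V_j$ is absolutely irreducible for $N_j$. An $N$-invariant form vanishes on $V_i\times V_j\times V_l$ if some index occurs exactly once. It is therefore a sum of invariant forms on the separate $V_j$, and Lemma~\ref{lem:simple} applies.

If $k=1$ and $V_\cx|N$ is irreducible, Lemma~\ref{lem:simple} applies directly. If $k=1$ and it is reducible, the constituents have degree at most $4$, so $N$ is $A_5$ or $\PSL_2(7)$. Both have outer automorphism group of order $2$. Hence $|G:N|=2$ and $V_\cx|N=U\oplus U'$ is the sum of the two inequivalent representations of degree $3$. In both groups, the only constituent of degree $3$ in $U\otimes U$ is $\Lambda^2U=U^*$, and likewise for $U'$. So the $N$-invariant forms are spanned by the determinants on $U$ and $U'$, which are cyclic.
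\end{proof}

\subsection{Weights and triads}
From now on, let $A\neq1$ be maximal among the abelian normal subgroups of $G$, and let $C$ be its centralizer. Write the character group $\hat A$ additively. Decompose
\[
V_\cx=\bigoplus_{a\in\Omega}W_a
\]
into weight spaces for $A$. The set $\Omega$ generates $\hat A$, satisfies $\Omega=-\Omega$, and does not contain $0$. By Clifford's theorem $G$ is transitive on $\Omega$, and the stabilizer $G_a$ is irreducible on $W_a$. Put $m=|\Omega|$ and $d=\dim W_a$, so that $md=n\le9$. The kernel of the action on $\Omega$ is $C$. If $d=1$, then $C$ is abelian and so $C=A$.

\begin{Def}
An unordered triple $\{a,b,c\}$ of weights, with repetitions allowed, is a \emph{triad} if some $G$-invariant trilinear form is non-zero on $W_a\times W_b\times W_c$.
\end{Def}

A triad satisfies $a+b+c=0$, so two of its members determine the third. The set of triads is invariant under $G$ and under negation. It is non-empty because $\cE\neq0$.

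\begin{lemma}\label{lem:layer}
Suppose that $A$ is a $p$-group, $p\nmid d$ and $C\ne A$. Then $C$ contains a non-trivial normal subgroup $E$ of $G$ that is a direct product of non-abelian simple groups.
\end{lemma}

\begin{proof}
Let $M/A$ be a minimal normal subgroup of $G/A$ contained in $C/A$. By maximality of $A$, the centre of $M$ is $A$.

Suppose $M/A$ is abelian. Then $M$ is nilpotent and its centre is a $p$-group, so $M$ is a $p$-group. The constituents of $V_\cx|M$ have a common degree, which is a power of $p$ and divides $d$. It is therefore $1$. So $M$ is abelian, a contradiction.

Hence $M/A$ is a product of non-abelian simple groups. The commutator subgroup $E$ of $M$ is then perfect, and $M=EA$. An element of $E\cap A$ acts on each $W_a$ as a scalar of $p$-power order with determinant $1$. Since $p\nmid d$, it is trivial. Thus $E\cong M/A$.
\end{proof}

\subsection{Weights of order two}
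Suppose the weights have order $2$. Each $W_a$ is then the complexification of a subspace of $V$, and each triad has three distinct members. Every weight lies in the same number $r\ge1$ of triads, and there are $mr/3$ triads. Since $m\ge2r+1$, either $m=3$, or $m\ge6$ and $d=1$.

\begin{lemma}\label{lem:rotate}
Suppose the stabilizer of each triad is transitive on it. Suppose also that $G$ has a normal subgroup $E\subset C$ such that, for each triad, the space of $E$-invariant trilinear forms on $W_a\times W_b\times W_c$ has dimension at most $1$. (If $d=1$, take $E=1$.) Then $V_\cx$ is cyclic.
\end{lemma}

\begin{proof}
Take a triad in any order $(a,b,c)$. Choose $g\in G$ of $3$-power order with $ga=b$, $gb=c$, $gc=a$. The rule $T'(x,y,z)=T(gz,gx,gy)$ defines an operator of odd order on the space of \emph{real} $E$-invariant forms on $W_a\times W_b\times W_c$. This space has dimension at most $1$, so the operator is the identity. For a real $G$-invariant form $T$ we get
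\[
T(x,y,z)=T(gz,gx,gy)=T(z,x,y)
\]
on $W_a\times W_b\times W_c$. Both sides vanish on triples of weight spaces that do not come from a triad. The real forms span $\cT$, so the lemma follows.
\end{proof}

\begin{lemma}\label{lem:config}
If $r\le2$, the stabilizer of each triad is transitive on it. If $r\ge3$, then $\hat A=\FF_2^3$, $m=7$, and the triads are the lines of the Fano plane $\hat A\smallsetminus\{0\}$.
\end{lemma}

\begin{proof}
Let $r\le2$. Then $G$ has at most two orbits on flags, that is, on pairs consisting of a triad and one of its weights. Suppose some triad has flags in two different orbits. Then $r=2$, each orbit has $m$ flags, and $G$ is transitive on the $2m/3$ triads. Each triad would have $3/2$ flags in each orbit, which is absurd.

Let $r\ge3$. Three triads through one weight contain seven weights, which span a space of dimension at most $4$ over $\FF_2$. There are at most two other weights. Each of these lies in a triad that does not contain the other, so it lies in the same span. We may thus regard $\Omega$ as a subset of the projective space of $\FF_2^4$, which has $15$ points and $35$ lines. Exactly $m(15-m)/2$ lines meet both $\Omega$ and its complement. Hence
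\[
m\le mr/3\le35-m(15-m)/2 ,
\]
which is false for $m=8,9$. So $m=7$, $r=3$, and any two weights lie in a triad. It follows that $\Omega\cup\{0\}$ is a group of order $8$.
\end{proof}

\begin{prop}\label{prop:real}
If the weights have order $2$, \propG{} holds.
\end{prop}

\begin{proof}
\emph{Case 1: $m=3$, $d=2$.} We show that this does not occur. The group $A$ consists of the triples of signs with product $1$, acting on three planes. The elements of $C$ that rotate all three planes form an abelian normal subgroup of $G$ containing $A$, so they form $A$. Any other element of $C\cap\mathrm{SO}(V)$ is a reflection on two of the planes. Its square lies in $A$ and is trivial on two planes, and so is trivial. Thus $C\cap\mathrm{SO}(V)$ has exponent $2$. It is therefore abelian and equals $A$. Now $|C:A|\le2$, so $C$ is abelian and $C=A$. This gives $|G|\le24<n^2$, which is impossible for an irreducible representation of degree $n$.

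\emph{Case 2: $m=3$, $d=3$.} Since $|G|\ge81$, we have $C\ne A$. Let $E$ be given by Lemma~\ref{lem:layer}. It has no non-zero fixed vector, so it acts on the real form of each $W_a$ as the icosahedral group. As a representation of $E$, the product $W_a\otimes W_b$ is irreducible, or has constituents of degrees $1,3,5$, or has constituents of degrees $4,5$. In each case it is multiplicity free. Lemmas~\ref{lem:config} and~\ref{lem:rotate} show that $V_\cx$ is cyclic.

\emph{Case 3: $d=1$.} If $r\le2$, the same two lemmas show that $V_\cx$ is cyclic. Otherwise $G/A$ is a transitive subgroup of $\mathrm{GL}_3(2)$, and so has order $7$, $21$ or $168$. The last two groups are flag transitive, and Lemma~\ref{lem:rotate} applies again.

There remains $G=A\rtimes\intg_7$. We can choose coordinates $x_i$, $i\in\intg_7$, permuted cyclically by $\intg_7$, so that the lines are the translates of $\{0,1,3\}$. Then $\cE$ consists of the maps
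\[
Q_i=\alpha x_{i+1}x_{i+3}+\beta x_{i-1}x_{i+2}+\gamma x_{i-3}x_{i-2}.
\]
Put $y_i=x_ix_{i+1}x_{i+3}$, so that $x_iQ_i=\alpha y_i+\beta y_{i-1}+\gamma y_{i-3}$. For a dense set of $(\alpha,\beta,\gamma)$, this circulant linear map of $y$ is invertible and $\alpha\beta\gamma\ne0$. We show that $Q\in\cQ$ for these parameters.

Let $x\in\bZ(Q)$. Then $y=0$, so the support of $x$ contains no line. If the support is one point, the eigenvalues of $DQ_x$ are
\begin{equation}\label{eq:fano}
0,\quad\pm\sqrt{\alpha\beta},\quad\pm\sqrt{\beta\gamma},\quad\pm\sqrt{\gamma\alpha}.
\end{equation}
The three radicands have product $(\alpha\beta\gamma)^2>0$, so one of them is positive.

Suppose the support contains two points, and let $i$ be the third point of their line. Then $Q_i(x)=0$ has one non-zero term, and so it has a second. The support thus has at least four points and contains no line. It is therefore the complement of a line, say of $\{0,1,3\}$. The equations $Q_0=Q_1=Q_3=0$ read
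\[
\beta x_2x_6=-\gamma x_4x_5,\qquad\alpha x_2x_4=-\gamma x_5x_6,\qquad\alpha x_4x_6=-\beta x_2x_5 .
\]
So $\beta\gamma$, $\gamma\alpha$ and $\alpha\beta$ all have the sign of $-x_2x_4x_5x_6$. Their product is positive, so all three are positive. By Lemma~\ref{lem:trace}, $\tr((DQ_x)^2)$ is constant on $S(V)$. By~\eqref{eq:fano}, it equals $2(\alpha\beta+\beta\gamma+\gamma\alpha)>0$. Hence $DQ_x$ has an eigenvalue off the imaginary axis.
\end{proof}

\begin{rem}
The sign argument following~\eqref{eq:fano} is the classical reason for the instability of the middle axis of a rigid body, and of one member of a resonant wave triad~\cite{Hasselmann}. In $V_8$ and $V_{10}$ the symmetry defeats this argument by forcing one of the three coefficients to vanish.
\end{rem}

\subsection{Weights of order greater than two}
Now suppose $a\ne-a$ for all $a\in\Omega$, so that $m$ is even.

\begin{prop}\label{prop:complex}
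With at most one exception, every such representation has \propG.
\end{prop}

\begin{proof}
\emph{Case 1: $d\ge3$.} Then $\Omega=\{\pm a\}$, the triads are $\pm\{a,a,a\}$, and $|A|=3$. The group $C=G_a$ acts faithfully and irreducibly on $W=W_a$. To show that $V_\cx$ is cyclic, it suffices to show that $W$ is cyclic as a representation of $C$.

If $d=4$, let $E$ be given by Lemma~\ref{lem:layer}. Its constituents in $W$ are non-trivial, so they have degree at least $3$. By Theorem~\ref{thm:list}, $E=A_5$ and $W$ is its irreducible representation of degree $4$. This is cyclic by Lemma~\ref{lem:simple}.

Let $d=3$ and suppose $W$ is not cyclic. Then some invariant form is skew in its last two arguments but is not alternating. It can be written $\det(Xx,y,z)$ with $X\in\mathrm{End}(W)$ not scalar. Invariance means that
\[
gXg^{-1}=\det(g|W)\,X,\qquad g\in C .
\]
The kernel of $X$ is invariant, so $X$ is invertible. Taking determinants gives $\det(g|W)^3=1$. By Schur's lemma the character $\det(g|W)$ is non-trivial. So $X$ is conjugate to $\omega X$ and has three distinct eigenvalues.

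The kernel of this character commutes with $X$ and is therefore abelian. It contains $A$. It is normal in $G$, since $W_{-a}$ is the complex conjugate of $W_a$. Hence it equals $A$, and $|C|=9$. This contradicts the irreducibility of $W$.

\emph{Case 2: $d\le2$ and there is a triad $\{a,a,-2a\}$.} Doubling is an equivariant map of the transitive $G$-set $\Omega$ to itself, and so is a bijection. In particular $G_{2a}=G_a$. The triad gives a non-zero $G_a$-map
\[
B:W_a\otimes W_a\to W_{-2a}^*\cong W_{2a}.
\]
Since $W_{2a}$ is irreducible, $B$ is onto, and if $d=2$ it kills the line $\Lambda^2W_a$.

We claim that $q(w)=B(w,w)$ vanishes only at $0$. This is clear if $d=1$. If $d=2$, the components of $q$ are linearly independent binary quadratic forms. They have at most one common line of zeros, and such a line would be $G_a$-invariant. So there is none.

The translates $gqg^{-1}:W_{ga}\to W_{2ga}$ combine to an equivariant quadratic map of $V_\cx$ that vanishes only at $0$. Apply Lemma~\ref{lem:tests}(2).

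In the remaining cases every triad has three distinct members. A triad cannot contain both $a$ and $-a$, so it meets three different pairs $\{\pm a\}$. Hence $d=1$ and $m\in\{6,8\}$. Two triads meeting the same three pairs are equal or opposite. Indeed, after negating one of them if necessary, they share two members.

\emph{Case 3: $m=6$.} There are just two triads $\pm\{a,b,c\}$. So $V=\cx^3$, and every $Q\in\cE$ has the form
\[
Q=(c_1\bar z_2\bar z_3,\;c_2\bar z_3\bar z_1,\;c_3\bar z_1\bar z_2).
\]
Let $Q\ne0$. The group permutes the three coordinate planes transitively, so $c_1c_2c_3\neq0$, and $\bZ(Q)$ lies in the union of these planes. For a unit vector $u$ in the first plane, $(DQ_u)^2$ acts on the second plane as multiplication by $c_2\bar c_3$. If the spectrum of $DQ_u$ lies on the imaginary axis, then $c_2\bar c_3$ is real and negative.

By transitivity, $Q\notin\cQ$ would make $c_2\bar c_3$, $c_3\bar c_1$ and $c_1\bar c_2$ all negative. But their product is $|c_1c_2c_3|^2>0$. So $Q\in\cQ$.

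\emph{Case 4: $m=8$.} The group is transitive on the four pairs of weights, so every set of three pairs is met by a triad. Let $\{a,b,c\}$ be a triad and let $\pm e$ be the fourth pair. Distinct triads share at most one member. So, for a suitable choice of the sign of $e$, the other triads through $a$ are $\{a,-b,e\}$ and $\{a,-c,-e\}$. Adding the three relations gives $3a=0$. All weights thus have order $3$, and $a,b$ generate $\hat A$. Hence $\hat A=\FF_3^2$ and $\Omega=\hat A\smallsetminus\{0\}$.

The group $K=G/A\subset\mathrm{GL}_2(3)$ has order divisible by $8$. So it contains $-1$, the only involution of $\mathrm{SL}_2(3)$. By the Frattini argument, the centralizer of an involution of $G$ lying over $-1$ is a complement to $A$. Thus $G=A\rtimes K$, and $V_\cx$ is induced from the character of $A\rtimes K_a$ on $W_a$.

The cube of this character is non-trivial, since otherwise $\{a,a,a\}$ would be a triad. The stabilizer of $a$ in $\mathrm{GL}_2(3)$ is $S_3$. So $K_a$ has order $2$ or $6$ and acts on $W_a$ by the sign character, which is the restriction of $\det$. Therefore $V_\cx$ has a basis of weight vectors $w_a$ with
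\[
k\,w_a=\det(k)\,w_{ka},\qquad k\in K .
\]

If $|K_a|=6$, then $K=\mathrm{GL}_2(3)$. For each triad $\{a,b,c\}$, an element of order $3$ then permutes $w_a,w_b,w_c$ cyclically, and so $V_\cx$ is cyclic.

If $|K_a|=2$, then $K$ is a Sylow $2$-subgroup of $\mathrm{GL}_2(3)$. It is unique up to conjugacy, so $(V,G)$ is uniquely determined. This is the only possible exception.
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{thm:main}}
By Lemma~\ref{lem:tests} and Propositions~\ref{prop:noab}, \ref{prop:real} and~\ref{prop:complex}, at most one representation with $n\le9$ and $\cE\ne0$ fails to have \propG. By Section~\ref{sec:8} and Theorem~\ref{thm:main}(3), the representation $(V_8,G_{144})$ fails to have it. This proves (5).\qed

\section{Concluding comments}
For $n\le9$, \propG{} is necessary and sufficient for the absence of non-trivial branches of sinks in stable families. In all dimensions, Theorem~\ref{thm:main}(1,2) shows that it is necessary and sufficient for a generic quadratic term to exclude sinks \emph{whatever} the higher order terms are. We have not decided whether, for $n\ge10$, the failure of \propG{} always leads to sinks in some stable family. Generic higher order terms might destabilize the generalized kernel of $DQ_u$ even when the special terms used for Theorem~\ref{thm:main}(2) stabilize it.

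The argument of Section~\ref{sec:low} is restricted to finite groups, and we have not determined the corresponding threshold for compact Lie groups. We also do not know the least dimension in which a cubic invariant coexists with generic stable branching. Our results place it between $10$ and $20$, since the quadratic equivariants of $V_8$ are not gradient and so $V_8$ has no cubic invariant.

\end{document}
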